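# Submodular Networks with Matroid Pooling Are Polynomially Far from Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone submodular functions are a standard model of diversity and information in data selection, summarization and active learning. Learning one calls for a parametric family whose members stay submodular during training. Deep submodular peripteral networks (DSPNs) form such a family: they pool item embeddings through weighted matroid rank functions and pass the result to a deep concave network. Bhatt, Das and Bilmes asked whether DSPNs represent every monotone submodular function. We show that they do not, even approximately. Specifically, (i) exact representation fails on four elements; (ii) on $n$ elements, sums of weighted matroid rank functions, and even sums of gross substitutes functions, can be off by a factor $\Omega(n^{1/9})$, which raises the lower bound in a problem of Devanur et al. from a constant to a polynomial; and (iii) DSPNs of any depth and width, with arbitrary matroids, can be off by a factor $\Omega(n^{1/9}/\log^2 n)$. The proof turns a sample compression bound into a linear inequality that every matroid satisfies and that one submodular function violates by a polynomial factor.

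## 1 Introduction

Many learning systems need to score a set of objects, such as a training subset, a summary or a batch of queries. Scores with diminishing returns, called submodular, suit these tasks and can be optimized with guarantees. The right score is seldom known in advance, so it is fitted to data within a family that enforces submodularity by design. If the family is too narrow, the resulting error remains however much data is collected.

Several such families have been proposed, each containing the previous one. Stobbe and Krause [23] used sums of concave functions of additive functions. Deep submodular functions (DSFs) [3, 9] repeat this construction over many layers. Deep submodular peripteral networks (DSPNs) [2] replace the additive inputs of a DSF by weighted matroid rank functions, which include sum pooling, max pooling and top-$k$ pooling. A DSPN whose upper network is linear is a *matroid rank sum*, a class also studied in optimization and mechanism design [5, 10].

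The limitations of the earlier families were established by exhibiting matroids that they miss. Bilmes and Bai [3] showed that some graphic matroids are not DSFs. The matroids of Balcan and Harvey [1] are $\tilde\Omega(n^{1/3})$ away from every coverage function [7]. Such examples say nothing about DSPNs, which contain all matroids, and Bhatt, Das and Bilmes [2, Section 2] left their universality open. A minimum of DSFs is universal [18], but need not be submodular. For matroid rank sums, Devanur et al. [7, Section 5] asked for the best approximation factor. They reported a lower bound that is a constant greater than one, and we know of no stronger one. An upper bound of $O(\sqrt n\log n)$ follows from [7, 16]. Closest to our work, Dobzinski, Feige and Feldman [8] proved a lower bound of $\Omega(\log n/\log\log n)$ for approximation by a *single* gross substitutes function. Their example is budget additive, so it is itself a DSF and is within a constant factor of a matroid rank sum [7]. This leaves the following question:

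> *If a network may pool through arbitrary matroids and may have any depth and width, can it represent, or at least approximate, every monotone submodular function?*

We answer it negatively. Exact representation fails for $n=4$. For large $n$, one function is a factor $\Omega(n^{1/9})$ away from all matroid rank sums and a factor $\Omega(n^{1/9}/\log^2 n)$ away from all DSPNs. Both bounds persist when arbitrary gross substitutes functions may be used for pooling, so they also strengthen the bound of [8] to a polynomial. The worst-case factor for each of these classes is therefore $n^{\Theta(1)}$. We do not determine the exponent.

The separation comes from generalization. A flat of a low-rank matroid is determined by a few elements. Hence a flat that contains most of a random half of a set also contains most of the other half. The approximate spans of a submodular function need not behave in this way. We express this difference as a linear inequality between function values, and show that depth can weaken the inequality by at most a factor $O(\log^2 n)$. All proofs are in Appendix A.

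## 2 Preliminaries and Problem Formulation

The ground set $N$ has $n$ elements, and $\Lambda:=1+\lfloor\log_2 n\rfloor$. We write $[m]$ for $\{1,\dots,m\}$, and $S+i$, $S-i$ for adding and removing an element. Inequalities between set functions are pointwise.

**Definition 1.** The class $\mathbb{SM}^n$ consists of the monotone functions $f\colon 2^N\to\mathbb R_+$ with $f(\emptyset)=0$ that are *submodular*, that is, $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$.

Two subclasses serve as pooling operations.

**Definition 2.** Given a matroid on $N$ and non-negative weights on its elements, the *weighted matroid rank* of $S$ is the largest weight of an independent subset of $S$. A function $g\in\mathbb{SM}^n$ is *gross substitutes* (GS) if for all $X,X'\subseteq N$ and $i\in X\setminus X'$,

$$g(X)+g(X')\le\max\Big\{g(X-i)+g(X'+i),\ \max_{j\in X'\setminus X}\big[g(X-i+j)+g(X'+i-j)\big]\Big\}.\tag{1}$$

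Condition (1) is equivalent to the usual definition through demands [13]. Every weighted matroid rank function is GS [22].

**Definition 3.** An *activation* is a non-decreasing concave function $\phi\colon\mathbb R_+\to\mathbb R_+$ with $\phi(0)=0$.

- $\mathbb{MRS}^n$ and $\mathbb{GSS}^n$ consist of the non-negative linear combinations of weighted matroid rank functions and of GS functions, respectively.
- $\mathbb{DSPN}^n$ and $\mathbb{DGS}^n$ are the closures of these two classes under non-negative linear combinations and the maps $g\mapsto\phi\circ g$, where $\phi$ is any activation.

Depth, width and the number of distinct matroids are unrestricted. So are the element weights, which in [2] are produced by an embedding network. Thus $\mathbb{DSPN}^n$ contains every network of [2], and

$$\mathbb{MRS}^n\subseteq\mathbb{DSPN}^n\subseteq\mathbb{DGS}^n\subseteq\mathbb{SM}^n,\qquad \mathbb{MRS}^n\subseteq\mathbb{GSS}^n\subseteq\mathbb{DGS}^n.$$

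An activation in a network receives only finitely many arguments. On these it agrees with its piecewise linear interpolation, which is a non-negative combination of *truncations* $x\mapsto\min(x,c)$. We may therefore assume that all activations are truncations.

**Definition 4 (Approximation Problem).** For $f\in\mathbb{SM}^n$ and a class $\mathbb C^n$, let $\alpha(f,\mathbb C^n)$ be the infimum of all $\alpha\ge1$ such that $f\le h\le\alpha f$ for some $h\in\mathbb C^n$.

For a set function $\rho$, define

$$\underline\rho(S):=\min_{T\subseteq S}\big(\rho(T)+|S\setminus T|\big).$$

Suppose that $f\in\mathbb{SM}^n$ is integer-valued with singleton values at most $r$. Then $\underline f$ is a matroid rank function [11], and $\underline f\le f\le r\underline f$. This gives the classical bound

$$\alpha(f,\mathbb{MRS}^n)\le r.\tag{2}$$

Exact representation can be ruled out by tracing a function backwards through the network, as Bilmes and Bai [3] did for DSFs. We apply this to the Vámos polymatroid, the standard example violating Ingleton's inequality [19].

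**Proposition 1.** *On $N=\{1,2,3,4\}$, let $f$ equal $2$ on singletons, $3$ on all pairs except $\{3,4\}$, and $4$ on the remaining non-empty sets, with $f(\emptyset)=0$. Then $f\in\mathbb{SM}^4\setminus\mathbb{DGS}^4$. In particular, $f$ is not a DSPN.*

The proof relies on exact equalities and gives no bound on the approximation factor. The next two sections supply such a bound.

## 3 Span Ranks for Classes of Submodular Functions

We isolate the property of matroids that we need and show that all four classes have it, up to logarithmic factors. A *closure operator* is a monotone, idempotent map $\operatorname{cl}\colon2^N\to2^N$ with $S\subseteq\operatorname{cl}S$. Its values are called *closed sets*.

**Definition 5.** A monotone function $\rho\colon2^N\to\mathbb Z_+$ with $\rho(\emptyset)=0$ is a *span rank* if there is a closure operator such that, for every $S\subseteq N$:

- (S1) $\rho(\operatorname{cl}S)=\rho(S)$;
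- (S2) some $G\subseteq S$ has $|G|\le\rho(S)$ and $\operatorname{cl}G=\operatorname{cl}S$;
- (S3) for each integer $0\le j\le\rho(S)$, some $G\subseteq S$ has $|G|\le j\le\rho(G)$.

It is a *unit* span rank if also $\rho(S+i)\le\rho(S)+1$ for all $S$ and $i$. In that case $\underline\rho=\rho$.

Condition (S2) is a form of sample compression [21], and the definition is close to that of a violator space [14]. Condition (S3) lets the class survive truncation.

**Proposition 2.** *Span ranks are closed under finite sums, under truncation $\rho\mapsto\min(\rho,K)$ at a positive integer $K$, and under restriction $\rho\mapsto\rho(\,\cdot\cap N')$ to any $N'\subseteq N$.*

### 3.1 Matroid rank sums and gross substitutes

A matroid rank function, with the matroid closure, is a unit span rank. A weighted matroid rank is a non-negative combination of such functions, obtained by restricting the matroid to the elements above each weight threshold. For a GS function, the role of the rank is played by the number of items that a buyer takes from $S$ when all items have the same price.

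**Proposition 3.** *Every $h\in\mathbb{GSS}^n$ is a finite non-negative combination of unit span ranks.*

### 3.2 Deep networks

For deep networks we obtain an approximate decomposition, whose quality does not depend on the size of the network.

**Proposition 4.** *For every $h\in\mathbb{DGS}^n$ there are finitely many span ranks $\sigma_j$ and weights $\lambda_j\ge0$ such that*

$$h\ \le\ \sum_j\lambda_j\,\underline{\sigma_j}\ \le\ \sum_j\lambda_j\,\sigma_j\ \le\ 6\Lambda^2h.$$

To prove this, we unroll the network into a tree of capacities and prune it so that no node receives more than $n$ times its capacity. We then enforce the capacities by merging inputs into groups, always joining a smallest group to a random one. As in union by size, an input belongs to the smallest group in at most $\Lambda$ merges, whatever the depth. The second factor $\Lambda$ comes from treating the scales of the input values separately.

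## 4 Separating Submodular Functions from Span Ranks

Fix an integer $r\ge4$ and set

$$b=r^2,\qquad d=2r^2,\qquad k=2r^4,\qquad Q=22r^3.$$

Let $N$ contain the $44r^9$ *points* of $[k]\times[Q]\times[b]$. Any further elements are padding. The points are divided into *blocks* $B_{a,y}=\{a\}\times\{y\}\times[b]$, and we call $a$ the *row* of the block.

For every $D\subseteq[b]$ and every row $a$, fix a permutation $\pi_{D,a}$ of $[Q]$. A *template* is a pair $w=(D,x)$ in $W:=2^{[b]}\times[Q]$. It *uses* one block in each row and *marks* the positions $D$ in each of these blocks. Its used blocks and marked points are

$$U_w=\{B_{a,\pi_{D,a}(x)}:a\in[k]\},\qquad A_w=\{(a,\pi_{D,a}(x),i):a\in[k],\ i\in D\}.$$

Thus each block is used by exactly one template for each pattern $D$. For $J\subseteq W$, write $U_J=\bigcup_{w\in J}U_w$.

**Proposition 5.** *The permutations can be chosen so that $|U_J|\ge(k-d)|J|$ whenever $|J|\le2r$.*

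We fix such a choice from now on.

### 4.1 An inequality for span ranks

Define three random sets. Draw a uniform template $w$. Let $Z$ consist of one uniform point from each block in $U_w$, chosen independently, and let $Y=Z\cap A_w$ be its marked part. Let $B$ be a uniform block. For a set function $g$, put

$$\Phi(g):=9\,\mathbb E\,g(Y)+\frac{10k}{b}\,\mathbb E\,g(B).$$

The functional $\Phi$ is linear and monotone in $g$.

**Proposition 6.** *Every span rank $\rho$ satisfies $\mathbb E\,\underline\rho(Z)\le\Phi(\rho)$.*

One can view the closure of $Y$ as a hypothesis, and the marked points of a block as a training sample from that block. If $\rho(Y)$ is small, the hypothesis contains most marked points. If $\rho(B)$ is small, the hypothesis class has low complexity on the block. The hypothesis then contains most unmarked points too, and hence most of $Z$.

### 4.2 A submodular function that violates the inequality

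We treat templates as auxiliary elements. For a block $B$, let $W_B$ be the set of templates that use it. For $S\subseteq B$ and $J\subseteq W_B$, define

$$F_B(S,J):=\begin{cases}\min(r,|S|)&\text{if }J=\emptyset,\\[2pt] r-1+\min\big(1,\ |S\cap A_w|/r+|S\setminus A_w|\big)&\text{if }J=\{w\},\\[2pt] r&\text{if }|J|\ge2.\end{cases}$$

Given one template, a marked point adds only $1/r$, while an unmarked point still adds $1$. All $2^b$ patterns are realized in this way, although the whole block has value only $\sqrt b$. This is the failure of generalization that we exploit.

We now add up the blocks, lower the cost of a template to $2rd$, and minimize over the templates:

$$\Gamma(S,J):=\sum_BF_B(S\cap B,J\cap W_B)-\big((r-1)k-2rd\big)|J|,$$

$$f_r(S):=\min\Big\{k,\ \min_{J\subseteq W,\ |J|\le r}\Gamma(S,J)\Big\}.$$

The use of expansion and truncation to combine exponentially many constraints is due to Balcan and Harvey [1]. A formulation through partial minimization appears in [12]. Those constructions produce matroids. The fractional block function $F_B$ is what makes $f_r$ far from them.

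**Proposition 7.** *The function $f_r$ belongs to $\mathbb{SM}^n$, its values are integer multiples of $1/r$, and every point has value $1$. Moreover, $f_r(B)\le r$ and $f_r(Y)\le3k/r$ always hold, while $\mathbb E f_r(Z)\ge k/2$.*

### 4.3 Lower bounds

By Proposition 7, $\Phi(f_r)\le37k/r$, which is smaller than $\mathbb Ef_r(Z)$ by a factor of at least $r/74$. This yields our main result.

**Proposition 8.** *Let $r\ge4$ and $n\ge44r^9$. Then*

$$\alpha(f_r,\mathbb{MRS}^n)\ge\alpha(f_r,\mathbb{GSS}^n)\ge\frac r{74},\qquad\alpha(f_r,\mathbb{DSPN}^n)\ge\alpha(f_r,\mathbb{DGS}^n)\ge\frac r{444\Lambda^2}.$$

*For the largest admissible $r$, these bounds are $\Omega(n^{1/9})$ and $\Omega(n^{1/9}/\log^2n)$.*

The function $rf_r$ is integer-valued with singleton values at most $r$. Hence (2) is optimal up to a constant, and $\alpha(f_r,\mathbb{MRS}^n)=\Theta(r)$. Devanur et al. [7, Section 5] mention, without proof, an upper bound of order $\max_if(\{i\})/\min_if(\{i\})$. Such a bound needs an integrality assumption as in (2), since for $n=44r^9$ all singleton values of $f_r$ are equal.

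The lower bound also holds when the network only has to be accurate on most inputs. It therefore applies to any learner that outputs a DSPN, regardless of its sample size.

**Proposition 9.** *Let $r\ge4$, $n\ge44r^9$ and $\alpha\ge1$, and let $\mathcal D$ be the uniform mixture of the laws of $B$, $Y$ and $Z$. If $h\in\mathbb{DGS}^n$ satisfies $f_r(S)\le h(S)\le\alpha f_r(S)$ with probability greater than $1-1/(3n)$ over $S\sim\mathcal D$, then $\alpha\ge r/(912\Lambda^2)$.*

## 5 Conclusion

Matroid pooling does not make deep submodular networks universal, and neither does gross substitutes pooling. Both obey a compression bound that general submodular functions violate, and depth recovers at most a polylogarithmic part of the resulting gap. For matroid rank sums, our bound has the optimal order in terms of the largest singleton value of an integer-valued target. In terms of $n$, the worst-case exponent for each of the four classes is at least $1/9$, and its exact value remains open.

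## A Proofs of Results

**Proposition 1.** *The Vámos polymatroid $f$ lies in $\mathbb{SM}^4\setminus\mathbb{DGS}^4$.*

*Proof.* The marginal value of an element is $2$ over the empty set, $1$ or $2$ over a singleton, $0$ or $1$ over a pair, and $0$ over a triple. Hence $f\in\mathbb{SM}^4$. Below we omit set braces. We make three observations.

First, $f$ is not GS. For $X=34$, $X'=1$ and $i=3$, the left side of (1) is $6$ and the right side is $5$.

Second, suppose that $f=g+g'$ with $g,g'\in\mathbb{SM}^4$. Every monotonicity or submodularity inequality that is tight for $f$ is tight for $g$. Writing $t=g(N)$, all triples therefore have $g$-value $t$, and $g(3)+g(4)=g(34)=t$. Also,

$$g(ij)+g(il)=g(i)+t$$

for distinct $i,j,l$ such that neither $ij$ nor $il$ is $34$. The equations with $i=1$ and $i=2$ show that the five pairs other than $34$ have a common value $p$. Every singleton then has value $2p-t$, and $2(2p-t)=t$. Thus $g=(t/4)f$, and likewise $g'$ is a multiple of $f$.

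Third, suppose that $f=\min(g,c)$ with $g\in\mathbb{SM}^4$. Then $c\ge4$ and $g\ge f$, with $g=f$ wherever $f<4$. Submodularity gives $g(134)\le g(13)+g(14)-g(1)=4$, and similarly $g(234)\le4$. Hence $g(N)\le g(134)+g(234)-g(34)\le4$, so $g=f$.

Suppose now that a positive multiple of $f$ is built from GS functions by scalings, additions and truncations. Take such a construction with the fewest operations. By the first observation it has at least one operation. By the other two, an input of its last operation is again a positive multiple of $f$. This contradicts minimality. ∎

### A.1 Span ranks

**Proposition 2.** *Span ranks are closed under sums, integer truncation and restriction.*

*Proof.* For $\rho_1+\rho_2$, set $\operatorname{cl}S=\operatorname{cl}_1S\cap\operatorname{cl}_2S$. Since $S\subseteq\operatorname{cl}S\subseteq\operatorname{cl}_iS$, we have $\operatorname{cl}_i(\operatorname{cl}S)=\operatorname{cl}_iS$ for $i=1,2$. This gives idempotence and (S1). For (S2), take the union of the two generating sets. For (S3), write $j=j_1+j_2$ with $0\le j_i\le\rho_i(S)$ and again take a union. The empty sum is a span rank with $\operatorname{cl}\equiv N$.

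For $\min(\rho,K)$, set $\operatorname{cl}'S=\operatorname{cl}S$ if $\rho(S)<K$, and $\operatorname{cl}'S=N$ otherwise. By monotonicity of $\rho$ and (S1), this is a closure operator satisfying (S1). Condition (S3) is inherited. Condition (S2) is inherited when $\rho(S)<K$, and otherwise follows from (S3) with $j=K$.

For the restriction, set $\operatorname{cl}'S=\operatorname{cl}(S\cap N')\cup(N\setminus N')$. The set $(\operatorname{cl}'S)\cap N'$ lies between $S\cap N'$ and its closure, which gives idempotence and (S1). For (S2) and (S3), apply the original conditions to $S\cap N'$. ∎

**Proposition 3.** *Every $h\in\mathbb{GSS}^n$ is a finite non-negative combination of unit span ranks.*

*Proof.* It suffices to treat one GS function $g$. For all but finitely many $\theta>0$, no two sets of different sizes have the same value of $g(T)-\theta|T|$. For such $\theta$, let $\rho_\theta(S)$ be the common size of the maximizers over $T\subseteq S$.

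The function $\theta\mapsto\max_{T\subseteq S}(g(T)-\theta|T|)$ is continuous and piecewise linear with slope $-\rho_\theta(S)$. It equals $g(S)$ at zero and vanishes for large $\theta$. Therefore $g=\int_0^\infty\rho_\theta\,d\theta$, which is a finite non-negative combination. It remains to show that $\rho_\theta$ is a unit span rank.

Perturb the uniform price $\theta$ to prices $p_i$ so that $u(T)=g(T)-\sum_{i\in T}p_i$ takes distinct values and all strict comparisons are preserved. The function $u$ still satisfies (1). Let $C(S)$ be its maximizer over the subsets of $S$, so that $\rho_\theta(S)=|C(S)|$. We use three standard properties of such a choice rule [17], with proofs for completeness. Let $T\subseteq S$.

(a) *If $C(S)\subseteq T$, then $C(T)=C(S)$.* This follows from the definition.

(b) *$C(S)\cap T\subseteq C(T)$.* Otherwise apply (1) to $X=C(S)$, $X'=C(T)$ and some $i\in(X\cap T)\setminus X'$. We obtain a subset of $S$ other than $X$ and a subset of $T$ other than $X'$ whose values sum to at least $u(X)+u(X')$. This is impossible.

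(c) *$|C(T)|\le|C(T+z)|\le|C(T)|+1$ for $z\notin T$.* If $z\notin C(T+z)$, use (a). Otherwise apply (1) to $X=C(T+z)$, $X'=C(T)$ and $i=z$. The set obtained from $X$ lies in $T$, and the set obtained from $X'$ lies in $T+z$. Both must be maximizers. Hence $X$ equals $X'+z$ or $X'+z-j$ for some $j\in X'$.

As in [20], define $\operatorname{cl}S=\{z:C(S+z)=C(S)\}$, which contains $S$. By (a), an element $z\notin S$ is in $\operatorname{cl}S$ exactly when $z\notin C(S+z)$. By (b), $\operatorname{cl}$ is then monotone and $C(\operatorname{cl}S)\subseteq S$. So $C(\operatorname{cl}S)=C(S)$ by (a), which proves (S1).

If $z\in\operatorname{cl}(\operatorname{cl}S)$, then $C(\operatorname{cl}S+z)=C(S)$, and (a) gives $C(S+z)=C(S)$. Thus $\operatorname{cl}$ is idempotent. For (S2), take $G=C(S)$, which has $S\subseteq\operatorname{cl}G$ by (a). For (S3), take any $j$-element subset $G$ of $C(S)$, which has $C(G)=G$ by (b). Finally, (c) shows that $\rho_\theta$ is monotone and unit. ∎

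### A.2 Flattening deep networks

Consider a rooted tree whose internal nodes $v$ have positive integer capacities $c_v$ and whose leaves hold disjoint finite sets of *tokens*. Let $I_v$ be the set of tokens below $v$. A token set $X$ is *feasible* if $|X\cap I_v|\le c_v$ for all internal $v$.

**Lemma 1.** *Suppose that $|I_v|\le nc_v$ for all internal $v$. There is a random partition of the tokens such that*

1. *each $I_v$ always meets at most $c_v$ parts, and*
2. *each feasible $X$ meets at least $|X|/(3\Lambda)$ parts in expectation.*

*Proof.* Start with singletons and process the internal nodes from the bottom up. When $v$ is processed, $I_v$ is a union of parts. While it consists of $p>c_v$ parts, take a smallest one, $P$, and merge it with one of the other $p-1$, chosen uniformly. We say that the tokens of $P$ *move*. The first property holds after $v$ is processed, and later merges preserve it.

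A moving part has size at most $nc_v/p<n$, and the merged part is at least twice as large. Hence each token moves at most $\Lambda$ times.

Fix a non-empty feasible $X$. Given the past, the expected number of unordered pairs of $X$ that a merge brings together is

$$|P\cap X|\cdot\frac{|(X\cap I_v)\setminus P|}{p-1}\le|P\cap X|.$$

Summing over all merges, the expected number of pairs of $X$ that end in a common part is at most $\Lambda|X|$. For the final partition, this gives

$$\mathbb E\sum_P|P\cap X|^2\le(1+2\Lambda)|X|\le3\Lambda|X|.$$

By Cauchy–Schwarz, $X$ meets at least $|X|^2/\sum_P|P\cap X|^2$ parts. Jensen's inequality completes the proof. ∎

**Proposition 4.** *Every $h\in\mathbb{DGS}^n$ satisfies $h\le\sum_j\lambda_j\underline{\sigma_j}\le\sum_j\lambda_j\sigma_j\le6\Lambda^2h$ for some span ranks $\sigma_j$ and weights $\lambda_j\ge0$.*

*Proof.* The middle inequality always holds. We may assume that $h\not\equiv0$.

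*Step 1: an integer tree.* By Proposition 3, $h$ is built from unit span ranks by non-negative combinations and truncations. Add a redundant truncation at the output and unroll the network into a tree. Move all coefficients to the leaves using $\lambda\min(x,c)=\min(\lambda x,\lambda c)$. Delete leaves of weight zero and subtrees of capacity zero.

The output is monotone and positively homogeneous in the joint vector of leaf weights and capacities. Round each of them up to a rational number at most twice as large, and multiply by a common denominator $M$. Replace a leaf of weight $m$ by $m$ leaves of weight one. In the resulting tree, each leaf $\ell$ computes a unit span rank $\rho_\ell$, and each internal node $v$ truncates the sum of its children at an integer $c_v\ge1$. Its output $H$ satisfies

$$Mh\le H\le2Mh.$$

On input $S$, call $v$ *saturated* if its value is $c_v$, and let $\mathcal V_S$ be the set of topmost saturated nodes. An unsaturated node outputs the sum of its children, so

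$$H(S)=\sum_{v\in\mathcal V_S}c_v+\sum_{\ell\text{ not below }\mathcal V_S}\rho_\ell(S).\tag{3}$$

For any other antichain of internal nodes in place of $\mathcal V_S$, the right side is an upper bound on $H(S)$.

*Step 2: pruning.* For each $i\in N$, consider the leaves with $\rho_\ell(\{i\})=1$. Choose an inclusion-maximal set $L_i$ of them that has at most $c_v$ members below each $v$. Put $N_\ell=\{i:\ell\in L_i\}$ and replace $\rho_\ell$ by its restriction to $N_\ell$. This is again a unit span rank.

We claim that $H$ does not change. It clearly does not increase. Fix $S$, and suppose that the value of a leaf $\ell$ on $S$ has changed. Elements of rank zero lie in $\operatorname{cl}\emptyset$ by (S2), so by (S1) they never affect the rank. Hence some $i\in S\setminus N_\ell$ had $\rho_\ell(\{i\})=1$.

By maximality of $L_i$, some ancestor $v$ of $\ell$ has exactly $c_v$ leaves of $L_i$ below it. In the pruned tree, $v$ is saturated on input $\{i\}$, and hence on input $S$. So every changed leaf lies below the antichain $\mathcal V_S$ of the pruned tree. Using this antichain in the original tree shows that the original output is at most the pruned output. This proves the claim.

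From now on $\rho_\ell$ denotes the restricted function. Give leaf $\ell$ the tokens $(\ell,j)$ for $1\le j\le|N_\ell|$. Each $i$ belongs to $N_\ell$ for at most $c_v$ leaves below $v$, so $|I_v|\le nc_v$.

*Step 3: grouping.* Draw the partition of Lemma 1. For each part $P$ and each $K\in\{1,2,4,\dots,2^{\Lambda-1}\}$, let $L(P,K)$ be the set of leaves $\ell$ that have a token $(\ell,j)\in P$ with $K\le j<2K$. Define

$$\sigma_{P,K}:=\min\Big(K,\sum_{\ell\in L(P,K)}\rho_\ell\Big).$$

This is a span rank by Proposition 2.

Fix $S$ and $K$. At most $\sum_{v\in\mathcal V_S}c_v$ parts contain a token below $\mathcal V_S$, and each of them has $\sigma_{P,K}(S)/K\le1$. The other parts involve only leaves that are not below $\mathcal V_S$, and each leaf lies in $L(P,K)$ for at most $K$ parts. By (3), $\sum_P\sigma_{P,K}(S)/K\le H(S)$. Summing over $K$,

$$\sum_{P,K}\frac{\sigma_{P,K}(S)}K\le\Lambda H(S).\tag{4}$$

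For the other direction, call $(\ell,j)$ *active* if $j\le\rho_\ell(S)$. Since $\rho_\ell(S)\le|N_\ell|$, leaf $\ell$ has exactly $\rho_\ell(S)$ active tokens. Discarding the excess at each node, from the bottom up, leaves a feasible set $X$ of $H(S)$ active tokens.

Suppose that $P$ contains an active token $(\ell,j)$, and take the scale with $K\le j<2K$. As $\rho_\ell$ is unit, every $T\subseteq S$ satisfies

$$\sigma_{P,K}(T)+|S\setminus T|\ge\min\big(K,\rho_\ell(T)+|S\setminus T|\big)\ge\min\big(K,\rho_\ell(S)\big)=K.$$

Thus $\underline{\sigma_{P,K}}(S)\ge K$. Applying Lemma 1 to $X$,

$$\mathbb E\sum_{P,K}\frac{\underline{\sigma_{P,K}}(S)}K\ge\frac{H(S)}{3\Lambda}.\tag{5}$$

The partition takes finitely many values, and its law does not depend on $S$. Take the expectation in (4), and multiply (4) and (5) by $3\Lambda/M$. The claim follows from $Mh\le H\le2Mh$. ∎

### A.3 The templates and the inequality

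**Proposition 5.** *The permutations can be chosen so that $|U_J|\ge(k-d)|J|$ whenever $|J|\le2r$.*

*Proof.* Choose the permutations independently and uniformly. Fix $J$ of size $1\le t\le2r$. Reveal the $kt$ blocks used by its templates one at a time, and call a step a *collision* if its block has already appeared. The number of collisions is $kt-|U_J|$.

Given the past, each block is uniform among at least $Q-t$ blocks of its row, and at most $t$ of these have appeared. A collision therefore has conditional probability at most $t/(Q-t)\le2/(11r^2)$. The probability of at least $dt$ collisions is at most

$$\binom{kt}{dt}\Big(\frac2{11r^2}\Big)^{dt}\le\Big(er^2\cdot\frac2{11r^2}\Big)^{dt}\le2^{-dt}=2^{-2bt}.$$

There are at most $(2^bQ)^t$ sets $J$ of size $t$. The total failure probability is at most $\sum_{t\ge1}(Q/2^b)^t$. This is less than one, because $22r^3<2^{r^2-1}$ for $r\ge4$. ∎

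The next lemma is the generalization bound for one block. Its counting step is Bollobás's set-pair inequality [4], and it is similar in spirit to the sampling-and-discarding bound of [6].

**Lemma 2.** *Let $\rho$ be a span rank and let $B\subseteq N$. For $A\subseteq B$, define*

$$\Delta(B,A):=\max_{E\text{ closed}}\big(|B\setminus E|-8|A\setminus E|\big).$$

*If $A$ is a uniformly random subset of $B$, then $\mathbb E\,\Delta(B,A)\le10\rho(B)$.*

*Proof.* Put $q=\rho(B)$. If $q=0$, then $B\subseteq\operatorname{cl}\emptyset$ by (S2), so $\Delta=0$. Assume that $q\ge1$.

Call $X=E\cap B$, with $E$ closed, a *trace*. By (S2), each trace $X$ has a subset $G_X$ with $|G_X|\le q$ and $X\subseteq\operatorname{cl}G_X$. Any trace that contains $G_X$ therefore contains $X$.

We claim that at most $\binom{q+s}s$ traces have $|B\setminus X|=s$. Order $B$ uniformly at random. For each such trace, the event that all of $G_X$ precedes all of $B\setminus X$ has probability at least $1/\binom{q+s}s$. For distinct traces $X,X'$ of the same size, there are $x\in G_X\setminus X'$ and $x'\in G_{X'}\setminus X$. The event for $X$ puts $x$ before $x'$, and the event for $X'$ does the opposite. The events are thus disjoint, which proves the claim.

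For a fixed trace with $|B\setminus X|=s$, the variable $|A\setminus X|$ is binomial with parameters $s$ and $1/2$. Since $(3/4)^8\le1/8$,

$$\mathbb E\,(4/3)^{s-8|A\setminus X|}=\Big(\frac43\cdot\frac{1+(3/4)^8}2\Big)^s\le(3/4)^s.$$

Summing over all traces,

$$\mathbb E\,(4/3)^{\Delta(B,A)}\le\sum_{s\ge0}\binom{q+s}s(3/4)^s=4^{q+1}.$$

By Jensen's inequality and $(4/3)^5>4$, we get $\mathbb E\,\Delta(B,A)\le5(q+1)\le10q$. ∎

**Proposition 6.** *Every span rank $\rho$ satisfies $\mathbb E\,\underline\rho(Z)\le\Phi(\rho)$.*

*Proof.* Let $B_a$ be the block that $w$ uses in row $a$, and let $z_a$ be the point of $Z$ in it. Put $E_a=\operatorname{cl}(Y-z_a)$. Taking $T=Z\cap\operatorname{cl}Y$ in the definition of $\underline\rho$ and using (S1),

$$\underline\rho(Z)\le\rho(Y)+|Z\setminus\operatorname{cl}Y|\le\rho(Y)+\sum_a\mathbf 1[z_a\notin E_a].\tag{6}$$

Next we use a leave-one-out count, as in [15]. Let $G\subseteq Y$ be given by (S2). If $z_a\in Y\setminus G$, then $G\subseteq Y-z_a$, and so $z_a\in E_a$. Therefore

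$$\sum_a\mathbf 1[z_a\in A_w\setminus E_a]\le|G|\le\rho(Y).\tag{7}$$

The set $E_a$ is determined by $w$ and the points $z_{a'}$ with $a'\ne a$. Given these, $z_a$ is uniform in $B_a$. Hence

$$\Pr[z_a\notin E_a]-8\Pr[z_a\in A_w\setminus E_a]\le\frac1b\,\mathbb E\,\Delta(B_a,A_w\cap B_a).$$

Write $w=(D,x)$. Each $\pi_{D,a}$ is a permutation, so $B_a$ is uniform in row $a$ and independent of $D$. Given $B_a$, the set $A_w\cap B_a$ is thus a uniformly random subset of $B_a$. By Lemma 2, the right side is at most $(10/b)\,\mathbb E\rho(B_a)$. Summing over the rows and applying (7),

$$\sum_a\Pr[z_a\notin E_a]\le8\,\mathbb E\rho(Y)+\frac{10k}b\,\mathbb E\rho(B).$$

Together with (6), this proves the proposition. ∎

### A.4 The hard function

**Lemma 3.** *The function $F_B$ is non-decreasing in $S$ and submodular on the disjoint union of $B$ and $W_B$.*

*Proof.* It suffices to check, for every pair of distinct elements, that adding one does not increase the marginal value of the other. This condition is symmetric in the pair.

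Consider the marginal value of a point over $(S,J)$.

- If $J=\emptyset$, it is $1$ for $|S|<r$ and $0$ otherwise.
- If $|J|=1$, it lies in $[0,1]$, is non-increasing in $S$, and is $0$ for $|S|\ge r$.
- If $|J|\ge2$, it is $0$.

It is therefore non-negative and non-increasing in both $S$ and $J$. This gives monotonicity in $S$ and handles every pair that includes a point.

Now take distinct templates $w,w'\notin J$. If $J\ne\emptyset$, then adding either or both gives the value $r$, and the condition holds because $F_B(S,J)\le r$. If $J=\emptyset$, put $s=\min(r,|S|)$. Then

$$F_B(S,\{w\})+F_B(S,\{w'\})-F_B(S,\{w,w'\})-F_B(S,\emptyset)\ge2\Big(r-1+\frac sr\Big)-r-s=(r-2)\Big(1-\frac sr\Big)\ge0.\qquad∎$$

**Proposition 7.** *We have $f_r\in\mathbb{SM}^n$, with values in $\frac1r\mathbb Z$ and value $1$ on each point. Also $f_r(B)\le r$, $f_r(Y)\le3k/r$ and $\mathbb Ef_r(Z)\ge k/2$.*

*Proof.* By Lemma 3, $\Gamma$ is non-decreasing in $S$ and jointly submodular in $(S,J)$. Each block in $U_J$ contributes at least $r-1$ to the sum defining $\Gamma$. For $|J|\le2r$, Proposition 5 therefore gives

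$$\Gamma(S,J)\ge\Gamma(\emptyset,J)\ge(r-1)(k-d)|J|-\big((r-1)k-2rd\big)|J|=(r+1)d\,|J|.\tag{8}$$

It follows that $f_r(\emptyset)=0$ and that each point has value $1$, both attained at $J=\emptyset$. Monotonicity of $f_r$ and integrality of $rf_r$ are immediate.

*Submodularity.* Take $S,T\subseteq N$. If $f_r(S)=k$, then $f_r(S\cup T)\le f_r(S)$ and $f_r(S\cap T)\le f_r(T)$, which suffices. The case $f_r(T)=k$ is symmetric. Otherwise, let $J$ and $J'$ attain $f_r(S)$ and $f_r(T)$. Then

$$f_r(S)+f_r(T)\ge\Gamma(S\cup T,J\cup J')+\Gamma(S\cap T,J\cap J').$$

The last term is at least $f_r(S\cap T)$. If $|J\cup J'|\le r$, the other term is at least $f_r(S\cup T)$ by definition. If $r<|J\cup J'|\le2r$, then by (8) it is at least $r^2d=k\ge f_r(S\cup T)$.

*Upper bounds.* We have $f_r(B)\le\Gamma(B,\emptyset)=r$. The set $Y$ consists of points marked by $w$, at most one per block. Hence

$$f_r(Y)\le\Gamma(Y,\{w\})=2rd+\frac{|Y|}r\le\frac{3k}r.$$

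*Lower bound.* Fix $w$, $Z$ and any $J$ with $|J|\le r$, and put $J'=J-w$. If $J'\ne\emptyset$, Proposition 5 applied to $J'+w$ gives

$$|U_w\cap U_{J'}|=k+|U_{J'}|-|U_{J'+w}|\le d(|J'|+1)\le2d|J|.$$

The bound $|U_w\cap U_{J'}|\le2d|J|$ also holds if $J'=\emptyset$.

In a block of $U_w\setminus U_{J'}$, no template of $J$ other than $w$ is present. If the point of $Z$ in that block is not in $A_w$, it raises the block's value by exactly $1$, whether or not $w\in J$. No block's value decreases when $Z$ is added. By (8),

$$\Gamma(Z,J)\ge\Gamma(\emptyset,J)+|Z\setminus A_w|-2d|J|\ge|Z\setminus A_w|.$$

Since also $k\ge|Z\setminus A_w|$, we conclude that $f_r(Z)\ge|Z\setminus A_w|$. Each of the $k$ points of $Z$ is unmarked with probability $1/2$, so $\mathbb Ef_r(Z)\ge k/2$. ∎

### A.5 Proofs of the lower bounds

Propositions 3, 4 and 6, together with the linearity and monotonicity of $\Phi$, give

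$$\mathbb E\,h(Z)\le\Phi(h)\quad\text{for }h\in\mathbb{GSS}^n,\qquad\mathbb E\,h(Z)\le6\Lambda^2\,\Phi(h)\quad\text{for }h\in\mathbb{DGS}^n.\tag{9}$$

**Proposition 8.** *We have $\alpha(f_r,\mathbb{GSS}^n)\ge r/74$ and $\alpha(f_r,\mathbb{DGS}^n)\ge r/(444\Lambda^2)$.*

*Proof.* Suppose that $f_r\le h\le\alpha f_r$. By Proposition 7,

$$\mathbb E\,h(Z)\ge\frac k2,\qquad\Phi(h)\le\alpha\Big(9\cdot\frac{3k}r+\frac{10k}{r^2}\cdot r\Big)=\frac{37\alpha k}r.$$

Substituting into (9) gives both bounds. The bounds for $\mathbb{MRS}^n$ and $\mathbb{DSPN}^n$ follow by inclusion. For large $n$, take $r=\lfloor(n/44)^{1/9}\rfloor$. ∎

**Proposition 9.** *If $h\in\mathbb{DGS}^n$ lies between $f_r$ and $\alpha f_r$ with probability greater than $1-1/(3n)$ under $\mathcal D$, where $\alpha\ge1$, then $\alpha\ge r/(912\Lambda^2)$.*

*Proof.* Under each of the three laws, the approximation fails with probability less than $1/n$. There are at most $n$ blocks, so it fails on no block.

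Let $h'=\min(h,k)$, which lies in $\mathbb{DGS}^n$. Both $f_r$ and $h'$ take values in $[0,k]$, and $k\le n$. Therefore

$$\mathbb E\,h'(Z)\ge\frac k2-1,\qquad\mathbb E\,h'(Y)\le\frac{3\alpha k}r+1,\qquad\mathbb E\,h'(B)\le\alpha r.$$

Apply (9) to $h'$. Since $9\le\alpha k/r$,

$$\frac k4\le\frac k2-1\le6\Lambda^2\Big(\frac{37\alpha k}r+9\Big)\le\frac{228\Lambda^2\alpha k}r,$$

which rearranges to the claim. ∎
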